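# Bayesian decision theory on neural networks of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all the classification problems with continuous distributions that a logistic neural network can solve to any accuracy without adding hidden units. For each number of layers we give one necessary and sufficient condition for the a posteriori probability and another for the Bayesian decision. No bound is imposed on the weights. The reason for both results is that diverging weights create only three new operations: multiplication, the exponential and the step function. As applications, no network of bounded size with logistic outputs approximates the a posteriori probabilities of three distinct normal categories, the decision between normal mixtures needs exactly two hidden layers in general, and for gamma distributions the answer depends on whether a ratio of parameters is rational.

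## 1. Introduction

For two categories, both the Bayesian decision and the a posteriori probability $P(\omega_1|x)=\sigma(g(x))$ are determined by the log ratio

$$g(x)=\log P(\omega_1|x)-\log\bigl(1-P(\omega_1|x)\bigr),\qquad x\in\mathbf R^d, \tag{1}$$

where $\sigma(t)=(1+e^{-t})^{-1}$. Funahashi [5] approximated $\sigma(g)$ for normal categories with $2d$ hidden units. Ito and Srinivasan [8] lowered the number to $d+1$ for every quadratic $g$. In both results the number of units does not depend on the accuracy. For three or more categories, Ito and Srinivasan observed that (1) ceases to be a polynomial, and they left the number of units unspecified. This raises a general question: for which distributions is a fixed number of units enough?

The question concerns the closure of the set of networks of a given size. This set is known not to be closed [6, 12]. Its limits have been studied for one hidden layer of step units [10] or rectified linear units [2]. The closest work is that of Gori, Scarselli and Tsoi [7]. They listed limits of networks with smooth activation functions, among them products of polynomials and exponentials, and proved their list complete for a restricted class of networks. To our knowledge, the limits of logistic networks with several inputs have not been determined even for one hidden layer, and neither have the limits of their decision regions.

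In this paper, we determine both, for every number of inputs, categories and layers (Theorems 7 and 8). Let $H(t)=1$ for $t>0$ and $H(t)=0$ otherwise. For three layered networks and two categories the answers are as follows.

A bounded number of units suffices for the a posteriori probability if and only if

$$g(x)=\sum q(x)e^{w\cdot x}+\sum r(x)\sigma^{(j)}(w\cdot x+t)+\sum aH(w\cdot x+t) \tag{2}$$

almost surely. The sums are finite, each term has its own parameters, and $q,r$ are polynomials with $\deg r\le j$.

A bounded number of units suffices for the Bayesian decision if and only if finitely many hyperplanes cut $\mathbf R^d$ into cells, on each of which the decision is almost surely given by the sign of a finite sum $\sum q(x)e^{w\cdot x}$.

The main difficulty is necessity. Weights may diverge at unrelated rates, and arbitrarily small differences between saturated units may be amplified in later layers. We control these cancellations by convergent expansions. Their form is modelled on logarithmic-exponential series [3], and their leading terms are found with a graded version of the Bautin ideal [4].

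## 2. Bayesian decision theory and neural networks

The distribution $p$ of $x$ is any absolutely continuous probability measure on $\mathbf R^d$. The abbreviation "a.e." refers to Lebesgue measure, and "$p$-a.e." to $p$.

In a network with $L\ge1$ hidden layers, each hidden unit applies $\sigma$ to an affine function of the preceding layer. Each output $F$ is an affine function of the last hidden layer. Thus three layered networks have $L=1$. The *size* is the number of hidden units. Our proofs of necessity also allow connections that skip layers.

### 2.1 Two aims of learning

By Ruck et al. [13], least squares learning with a logistic output unit minimizes $\|\sigma(F)-P(\omega_1|\cdot)\|_{L^2(\mathbf R^d,p)}$. We call $P(\omega_1|x)$ *attainable with $L$ hidden layers* if, for some $N$, the infimum of this norm over such networks of size at most $N$ is zero. Here we suppose that (1) is finite $p$-a.e. Since $\sigma$ is a homeomorphism onto $(0,1)$, attainability means that some sequence of networks of bounded size converges to $g$ $p$-a.e.

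For the decision among $c$ categories, a network has outputs $F_1,\dots,F_c$. It selects the largest, and prefers the smaller index in a tie. We call the Bayesian decision *attainable with $L$ hidden layers* if, for some $N$, the infimum of the error probability over such networks of size at most $N$ is the Bayes error. Here we suppose that the index $\beta(x)$ maximizing $P(\omega_i|x)$ is unique $p$-a.e. The excess error of a decision $\beta'$ is

$$\int\bigl(P(\omega_{\beta(x)}|x)-P(\omega_{\beta'(x)}|x)\bigr)\,dp .$$

Hence attainability means that the decisions of some sequence of networks of bounded size converge to $\beta$ $p$-a.e.

### 2.2 The network of Ito and Srinivasan and other limits

The network in [8] obtains a polynomial from difference quotients of the activation function. The first formula below is the general form of this device. The other two are also known; see [7, 12].

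$$u_1\cdots u_j\,\sigma^{(j)}(v)=\lim_{\delta\to0}\delta^{-j}\sum_{J\subset\{1,\dots,j\}}(-1)^{j-|J|}\sigma\Bigl(v+\delta\sum_{i\in J}u_i\Bigr), \tag{3}$$

$$u_1\cdots u_j\,e^{v}=\lim_{\lambda\to\infty}e^{\lambda}u_1\cdots u_j\,\sigma^{(j)}(v-\lambda), \tag{4}$$

$$H(v)=\lim_{\lambda\to\infty}\sigma(\lambda^2v-\lambda). \tag{5}$$

Let $A_{-1}$ be the constants and $A_0$ the affine functions on $\mathbf R^d$. For $\ell\ge1$ put

$$A_\ell=\operatorname{span}\bigl\{u_1\cdots u_j\,e^v,\ \ u_1\cdots u_j\,\sigma^{(j)}(v)\ :\ j\ge0,\ u_i,v\in A_{\ell-1}\bigr\}.$$

These spaces increase with $\ell$. Their elements are real analytic on $\mathbf R^d$, so a nonzero element vanishes only on a null set. The first two sums in (2) make up $A_1$.

The terms $u_1\cdots u_je^v$ alone span a ring $E_\ell\subset A_\ell$. Since $(1+e^t)^{j+1}\sigma^{(j)}(t)$ is a polynomial in $e^t$, finitely many elements of $A_\ell$ can be carried into $E_\ell$ by a common positive factor. We call this *clearing denominators*.

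Let $K_\ell(N)$ be the closure, for convergence in $p$-measure, of the outputs of networks with $\ell$ hidden layers and size at most $N$. Put $K_\ell=\bigcup_NK_\ell(N)$ and $K_0=A_0$. Each $K_\ell$ is a vector space containing the constants.

**Lemma 1.** Let $u_i,v$ range over a finite dimensional subspace of $K_{\ell-1}$. Then the left hand sides of (3)–(5) belong to $K_\ell(N)$, where $N$ depends only on $j$ and the subspace. In particular, $A_\ell\subset K_\ell$.

**Proof.** Place side by side networks approximating a basis of the subspace. Every element of the subspace, plus any constant, is approximated by affine functions of their last layer. One more layer with $2^j$ units approximates the sums in (3), and one unit suffices in (5). Since $K_\ell(N)$ is closed, it contains the limits (3), (4) and (5). The last assertion follows by induction. ∎

## 3. Main Theorems

Nonzero functions $h_1,\dots,h_r\in A_k$ generate a *$k$-partition*, whose *cells* are the nonempty sets $\{\pm h_1>0,\dots,\pm h_r>0\}$. The cells are open, possibly disconnected, and cover $\mathbf R^d$ up to a null set. A $0$-partition is given by hyperplanes, and the only $(-1)$-partition is $\{\mathbf R^d\}$.

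### 3.1. Two auxiliary lemmas

For a map $s:A_k\setminus\{0\}\to\{\pm1\}$ and a finite set $B\subset A_k\setminus\{0\}$, put

$$C_s(B)=\{x: s(h)h(x)>0\text{ for all }h\in B\}.$$

If all these sets are nonempty, we call $s$ an *orientation of level $k$* and call the sets *$s$-cells*. A finite intersection of $s$-cells is an $s$-cell. The next lemma allows us to treat one orientation at a time.

**Lemma 2.** Let $-1\le j\le k$ and let $s'$ be an orientation of level $j$. For every orientation $s$ of level $k$ extending $s'$, let an $s$-cell $C_s(B_s)$ be chosen. Then there are an $s'$-cell $C$ and a $k$-partition such that each cell of the partition meeting $C$ lies in a chosen cell. If $j=-1$, then $C=\mathbf R^d$.

**Proof.** The maps $t:A_k\setminus\{0\}\to\{\pm1\}$ form a compact space in the product topology. For finite $B$, let $Z_B$ consist of those $t$ which agree with $s'$ on $B\cap A_j$ and satisfy $C_t(B)\ne\emptyset$. These closed sets decrease as $B$ grows. Their intersection is the set of orientations extending $s'$, which is covered by the open sets $U_s=\{t:t=s\text{ on }B_s\}$.

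By compactness, some $Z_B$ is covered by finitely many $U_{s_i}$. Enlarge $B$ to contain all the $B_{s_i}$. Take $C=C_{s'}(B\cap A_j)$ and the partition generated by $B$. A cell meeting $C$ is $C_t(B)$ for some $t\in Z_B$, so it lies in some $C_{s_i}(B_{s_i})$. ∎

Let $\mathbf R\{X\}$ be the Noetherian local ring of real power series in $X=(X_1,\dots,X_r)$ that converge near $0$. Order the exponents $\alpha$ lexicographically by $(|\alpha|,\alpha_1,\dots,\alpha_r)$, and let $\operatorname{in}\phi$ be the least exponent occurring in $\phi\neq0$.

We use the Grauert–Hironaka division theorem [1, Section 7.1]. For nonzero $\psi_1,\dots,\psi_t\in\mathbf R\{X\}$, put $\Delta_j=(\operatorname{in}\psi_j+\mathbf N^r)\setminus\bigcup_{i<j}\Delta_i$. Then each $\phi\in\mathbf R\{X\}$ is uniquely of the form $\sum q_j\psi_j+\rho$, where $q_j,\rho\in\mathbf R\{X\}$, the exponents of $q_j$ lie in $\Delta_j-\operatorname{in}\psi_j$, and no exponent of $\rho$ lies in $\bigcup\Delta_j$. (The real case follows from the complex case by uniqueness.)

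**Lemma 3.** Let $\phi_1,\dots,\phi_q$ generate an ideal $I\subset\mathbf R\{X\}$. There are linear maps $D_i:\mathbf R\{X\}\to\mathbf R\{X\}$ such that $\phi=\sum_i(D_i\phi)\phi_i$ for $\phi\in I$, and each coefficient of $D_i\phi$ is a fixed linear combination of finitely many coefficients of $\phi$.

**Proof.** By Dickson's lemma, choose $\psi_j\in I$ so that $\bigcup\Delta_j$ contains $\operatorname{in}\phi$ for all nonzero $\phi\in I$. Then $\rho=0$ for $\phi\in I$. By uniqueness, $q_j$ is linear in $\phi$.

The least exponents of the nonzero series among the $q_j\psi_j$ and $\rho$ are distinct, so none is smaller than $\operatorname{in}\phi$. Hence the terms of $q_j$ of degree at most $K$ depend only on the terms of $\phi$ of degree at most $K+|\operatorname{in}\psi_j|$. Write $\psi_j=\sum_i\chi_{ji}\phi_i$ and put $D_i\phi=\sum_jq_j\chi_{ji}$. ∎

### 3.2. Expansions of sequences of networks

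Fix a free ultrafilter on $\mathbf N$. The phrase "for most $n$" means for all $n$ in a member of the ultrafilter. From now on, $\lim$ denotes the limit along the ultrafilter. It always exists in $[-\infty,\infty]$, and it is the ordinary limit when that exists. All limits of functions are pointwise.

Let $S_{-1}$ be the real sequences, regarded as sequences of constant functions, and let $S_0$ be the sequences of affine functions. For $\ell\ge1$, let $S_\ell$ consist of the finite sums

$$z_0+\sum_{i=1}^Na_i\sigma(z_i),\qquad a_i\in S_{-1},\quad z_0,\dots,z_N\in S_{\ell-1}, \tag{6}$$

formed termwise. These are increasing real vector spaces. Every sequence of networks with $\ell$ hidden layers and bounded size gives an element of $S_\ell$.

Fix an orientation $s$ of level $k\ge-1$. A statement holds *locally* if it holds at each point of some $s$-cell. An equality of sequences is required to hold, at each such point, for most $n$.

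We call $z\in\bigcup S_\ell$ *tame* if $\lim(z-b)$ is locally finite for some $b\in S_{-1}$. The tame sequences form a vector space $T\supset S_{-1}$. Choose successively subspaces

$$0=M_{-1}\subset M_0\subset\cdots\subset M_k,\qquad S_\ell=M_\ell\oplus(T\cap S_\ell).$$

A *monomial of level $\ell$* is a sequence $m=ae^y$, where $a$ is a sequence of nonzero numbers and $y\in M_\ell$. We call $y$ its *grade*. The monomials of level $\ell$ form a group, and grades add under multiplication. A monomial is *small* if locally $\lim m=0$, and *large* if $1/m$ is small.

We say that $S_\ell$ is *ordered* if every $z\in S_\ell$ satisfies one of three conditions: locally $\lim z=+\infty$, locally $\lim z=-\infty$, or $\lim z$ is locally finite. Suppose that this is so, and apply it to $\log|m|$. A monomial of level $\ell$ that is neither small nor large has a tame grade, hence grade $0$. Consequently every such monomial $m$, and every small one, can be written for most $n$ as

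$$m=\mu+\varepsilon. \tag{7}$$

Here $\varepsilon$ is zero or a small monomial of the same grade as $m$, and $\mu$ is a real number which vanishes unless that grade is $0$. Also, any finite nonempty set of monomials of level $\ell$ has a *dominant* member $m$, meaning that none of the ratios $m'/m$ is large.

Let $A$ be one of the spaces $A_j$. An *$A$-series* is a series $\Phi(x,X)=\sum_\alpha u_\alpha(x)X^\alpha$ with $u_\alpha\in A$ and $\Phi(x,\cdot)\in\mathbf R\{X\}$ for every $x\in\mathbf R^d$. No uniformity in $x$ is required. An *$(A,\ell)$-expansion* of a sequence $f$ is a local equality

$$f_n(x)=m_n(x)\,\Phi\bigl(x,\varepsilon_{1,n}(x),\dots,\varepsilon_{r,n}(x)\bigr),$$

where $\Phi$ is an $A$-series, the *prefactor* $m$ is a monomial of level $\ell$, and the $\varepsilon_i$ are small monomials of level $\ell$. The *grades of the expansion* are the grades of the $m\varepsilon^\alpha$ with $u_\alpha\ne0$.

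The next lemma is the central step. It shows that a leading coefficient in $A$ remains after all cancellations.

**Lemma 4.** Suppose that $S_\ell$ is ordered and that $f,f'$ have $(A,\ell)$-expansions.

(i) For $a,a'\in S_{-1}$, the sequence $af+a'f'$ has an $(A,\ell)$-expansion with no new grades.

(ii) Either $f$ is locally zero, or it has an $(A,\ell)$-expansion whose constant coefficient $h\in A$ is nonzero and whose prefactor $m^*$ has one of the original grades. In the latter case $\lim f/m^*=h$ locally.

(iii) There is an $s$-cell $C$ with the following property. If $\lim f$ is finite on a subset of $C$ of positive measure, then $f$ has on $C$ an $(A,\ell)$-expansion with prefactor $1$. In particular, $\lim f$ then agrees on $C$ with an element of $A$.

**Proof.** (i) Drop a term if its multiplier vanishes for most $n$, and otherwise absorb the multiplier in the prefactor. We may suppose that the prefactor $m$ is dominant. By (7), $m'/m=\mu+\varepsilon$. The sum is $m(\Phi+(\mu+\varepsilon)\Phi')$, which has the required form.

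(ii) Write $f=m\Phi(x,\varepsilon)$ and $\varepsilon_j=a_je^{y_j}$. For $\phi\in\mathbf R\{X\}$ and $\gamma\in M_\ell$, let $[\phi]_\gamma$ be the sum of the terms of $\phi$ whose exponents satisfy $\sum_j\alpha_jy_j=\gamma$. It belongs to $\mathbf R\{X\}$ by absolute convergence.

Let $I$ be the ideal generated by all the $[\Phi(x,\cdot)]_\gamma$, with $x\in\mathbf R^d$ and $\gamma\in M_\ell$. Finitely many of them,

$$\phi_i=[\Phi(x^{(i)},\cdot)]_{\gamma_i},\qquad i=1,\dots,q,$$

generate $I$. Each $\Phi(x,\cdot)$ agrees to any prescribed degree with a finite sum of its parts $[\Phi(x,\cdot)]_\gamma$. By Krull's intersection theorem it therefore belongs to $I$. By Lemma 3,

$$\Phi(x,X)=\sum_i\Psi_i(x,X)\phi_i(X), \tag{8}$$

where the $\Psi_i(x,\cdot)=D_i\Phi(x,\cdot)$ are $A$-series.

Let $\phi_i=\sum_\alpha\phi_{i\alpha}X^\alpha$. Put $b_{i,n}=\sum_\alpha\phi_{i\alpha}a_n^\alpha$ when this series converges absolutely, and $b_{i,n}=0$ otherwise. All the terms of $\phi_i(\varepsilon)$ contain the same factor $e^{\gamma_i}$. Hence, locally,

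$$\phi_i(\varepsilon)=b_ie^{\gamma_i}=:m_i .$$

Thus each $m_i$ is, for most $n$, zero or a monomial. If all are zero, so is $f$ by (8).

Otherwise let $m_1$ be dominant among the nonzero ones. By (7), $m_i/m_1=\mu_i+\varepsilon_i'$, where $\mu_i=0$ unless $\gamma_i=\gamma_1$. For $m_i=0$ take $\mu_i=\varepsilon_i'=0$. Then

$$f=mm_1\sum_i(\mu_i+\varepsilon_i')\Psi_i(x,\varepsilon)$$

is an $(A,\ell)$-expansion with constant coefficient $h=\sum_i\mu_i\Psi_i(\cdot,0)$. Since $\phi_1\ne0$, the grade of $m^*=mm_1$ is one of the original grades.

It remains to show that $h\ne0$. Put $x=x^{(1)}$ in (8) and take the part of grade $\gamma_1$:

$$\phi_1=\sum_i[\Psi_i(x^{(1)},\cdot)]_{\gamma_1-\gamma_i}\,\phi_i .$$

Substitute $X=\varepsilon_n(x)$ at any point $x$ of a sufficiently small $s$-cell, divide by $m_{1,n}(x)$, and take the limit. We obtain

$$1=\sum_{i:\ \gamma_i=\gamma_1}\mu_i\Psi_i(x^{(1)},0)=h(x^{(1)}).$$

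(iii) This is clear if $f$ is locally zero. Otherwise take an $s$-cell $C$ on which (ii) holds and on which either $\lim|m^*|=\infty$ or (7) holds for $m^*$. In the first case $\lim|f|=\infty$ a.e. on $C$, because $h\ne0$ a.e. In the second case, absorb $m^*=\mu+\varepsilon$ in the series. ∎

We call the representation in (ii) a *normal form*.

**Lemma 5.** Suppose that $S_\ell$ is ordered. Let locally $z=y+b+v+\eta(x,\varepsilon)$, where $y\in M_\ell$, $b\in S_{-1}$, $v\in A_j$ with $j\ge0$, $\eta$ is an $A_j$-series without constant term, and the $\varepsilon_i$ are small monomials of level $\ell$. Then $\sigma(z)$ has an $(A_{j+1},\ell)$-expansion.

Suppose moreover that $\ell\ge0$, that $y\notin M_{\ell-1}$, and that the $\varepsilon_i$ have level $\ell-1$. Then $\lim\sigma(z)$ is locally a constant $\tau\in\{0,1\}$, and $\sigma(z)-\tau$ has such an expansion with no grade in $M_{\ell-1}$.

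**Proof.** Put $m=e^be^y$. If $m$ is small, then

$$\sigma(z)=\frac{me^{v+\eta}}{1+me^{v+\eta}}=\sum_{q\ge1}\sum_{i\ge0}(-1)^{q-1}m^qe^{qv}\frac{(q\eta)^i}{i!}. \tag{9}$$

For each $x$ this is a convergent power series in $(m,\varepsilon)$ near the origin. Each coefficient is a finite linear combination of functions $u_1\cdots u_ie^{qv}$ with $u_1,\dots,u_i\in A_j$, so it belongs to $A_{j+1}$.

If $m$ is large, apply (9) to $-z$ and use $\sigma(z)=1-\sigma(-z)$.

In the remaining case $y=0$ and $\lim b$ is finite. By (7) we can absorb $b$ in $v+\eta$. Then

$$\sigma(z)=\sum_{i\ge0}\sigma^{(i)}(v)\frac{\eta^i}{i!},$$

which is again an $A_{j+1}$-series.

Under the additional hypotheses, $m$ is small or large. The grades obtained from (9) lie in the sets $qy+M_{\ell-1}$ with $q\ne0$, and these do not meet $M_{\ell-1}$. ∎

**Lemma 6.** For $-1\le\ell\le k$, the space $S_\ell$ is ordered and every element of $S_{\ell+1}$ has an $(A_{\ell+1},\ell)$-expansion.

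**Proof.** Clearly $S_{-1}$ is ordered. Lemma 4(i), applied to $1,x_1,\dots,x_d$, gives the expansions for $S_0$.

Let $\ell\ge0$ and assume the lemma for $\ell-1$. An element $z\in S_\ell$ is locally zero or has a normal form with $h\in A_\ell\subset A_k$. The function $h$ locally has the sign $s(h)$. Hence, if the prefactor is large, $\lim z$ is locally $+\infty$ or locally $-\infty$. Otherwise $\lim z$ is locally finite. Thus $S_\ell$ is ordered.

Next write $z=y+b+z'$, where $y\in M_\ell$, $b\in S_{-1}$, and $z'\in S_\ell$ has a locally finite limit. By the induction hypothesis and Lemma 4(iii), $z'=v+\eta(x,\varepsilon)$, with coefficients in $A_\ell$ and monomials of level $\ell-1$. Lemma 5 expands $\sigma(z)$. By (6) and Lemma 4(i), every element of $S_{\ell+1}$ has the required expansion. ∎

### 3.3. Approximation of the a posteriori probability

**Theorem 7.** The a posteriori probability $\sigma(g)$ is attainable with $L$ hidden layers if and only if there is an $(L-2)$-partition on each cell of which

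$$g=h+\sum_{i=1}^ra_iH(v_i)\qquad p\text{-a.e.} \tag{10}$$

Here $h\in A_L$, $v_i\in A_{L-1}$ and $a_i\in\mathbf R$ may depend on the cell. For $L=1$ this is (2).

**Proof.** *Sufficiency.* For $L=1$ use Lemma 1. For $L\ge2$, let $C=\{h_1>0,\dots,h_q>0\}$ be a cell, with $h_i\in A_{L-2}$. The function $\nu=\sum_i(1-H(h_i))$ belongs to $K_{L-1}$. It vanishes on $C$ and is at least $1$ elsewhere, so $\sigma(z-\lambda\nu)\to1_C\,\sigma(z)$ as $\lambda\to\infty$.

By (3)–(5), the right hand side of (10) is an iterated limit of linear combinations of a fixed number of terms $\sigma(z)$, with $z$ in a fixed finite dimensional subspace of $K_{L-1}$. Hence $1_Cg\in K_L$. Summing over the cells gives $g\in K_L$.

*Necessity.* Let $F=z_0+\sum a_i\sigma(z_i)\in S_L$ converge to $g$ $p$-a.e. Fix an orientation $s'$ of level $L-2$, with its spaces $M_{-1},\dots,M_{L-2}$. By Lemma 2, it suffices to prove (10) on some $s'$-cell.

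Call the $i$-th unit of the last hidden layer *old* if $z_i\in M_{L-2}+T$, and *new* otherwise. For an old unit, Lemmas 6, 4(iii) and 5 give an $(A_L,L-2)$-expansion of $\sigma(z_i)$.

For a new unit, $z_i$ is not tame, so its normal form has a large prefactor. We may take this prefactor positive. Let $v_i\in A_{L-1}\setminus\{0\}$ be the constant coefficient. On an $s'$-cell we then have $\lim\sigma(z_i)=H(v_i)$ wherever $v_i\ne0$.

For a vector $\tau$ of zeros and ones indexed by the new units, put

$$G_\tau=z_0+\sum_{\rm old}a_i\sigma(z_i)+\sum_{\rm new}a_i\tau_i,\qquad W=\sum_{\rm new}a_i\bigl(\sigma(z_i)-H(v_i)\bigr).$$

With $\tau_i(x)=H(v_i(x))$ we have $F(x)=G_{\tau(x)}(x)+W(x)$. Each $G_\tau$ has an $(A_L,L-2)$-expansion for $s'$. We claim that, a.e. on some $s'$-cell,

$$\lim F(x)\text{ is finite}\quad\Longrightarrow\quad\lim W(x)=0. \tag{11}$$

Let $s$ be an orientation of level $L-1$ extending $s'$. By Lemmas 6 and 4(iii), an element of $S_{L-1}$ with a finite limit on an $s$-cell has a finite limit on an $s'$-cell. Thus tameness in $S_{L-1}$ is the same for $s$ and $s'$. We may therefore keep $M_{-1},\dots,M_{L-2}$ and add $M_{L-1}$.

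For a new unit, the component of $z_i$ in $M_{L-1}$ lies outside $M_{L-2}$. On an $s$-cell, $\tau(x)$ is a constant $\tau$. By the second part of Lemma 5 and by Lemma 4(i), $W$ has an expansion with no grade in $M_{L-2}$.

If $W$ is locally zero, (11) holds locally. Otherwise its normal form has a prefactor $m'$ whose grade lies outside $M_{L-2}$, so $m'$ is small or large. If it is small, then $\lim W=0$.

Suppose that $m'$ is large. Either $G_\tau$ is locally zero, or its normal form has a prefactor $m$ with grade in $M_{L-2}$. In the latter case $m'/m$ has a nonzero grade and is small or large. Hence $W$ and $G_\tau$ cannot cancel, and $\lim|F|=\infty$ a.e. on an $s$-cell.

In every case (11) holds a.e. on an $s$-cell. Lemma 2 proves the claim.

Take an $s'$-cell $C$ on which (11) holds a.e., and which has the property in Lemma 4(iii) for each of the finitely many $G_\tau$. We may suppose that $p(C)>0$. Then $\lim G_{\tau(x)}(x)=g(x)$ $p$-a.e. on $C$.

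Let $\tau^0,\dots,\tau^q$ be the values taken by $\tau(x)$ on $C$ with positive probability. By Lemma 4(iii), $\lim G_{\tau^0}$ agrees on all of $C$ with some $h\in A_L$. It follows that the real sequences

$$G_{\tau^j}-G_{\tau^0}=\sum_{\rm new}a_i(\tau^j_i-\tau^0_i),\qquad j=1,\dots,q,$$

have finite limits. The range of a linear map between finite dimensional spaces is closed. Hence there are real numbers $a_i^*$ for which these limits are $\sum a_i^*(\tau_i^j-\tau_i^0)$. Therefore

$$g=h+\sum_{\rm new}a_i^*\bigl(H(v_i)-\tau_i^0\bigr)\qquad p\text{-a.e. on }C,$$

which is of the form (10). ∎

### 3.4. Approximation of the Bayesian decision

**Theorem 8.** The Bayesian decision among $c$ categories is attainable with $L$ hidden layers if and only if there is an $(L-1)$-partition with the following property. For each cell there are vectors $\mathbf h_1,\dots,\mathbf h_c\in(A_L)^{c-1}$ such that, $p$-a.e. on the cell, $\mathbf h_{\beta(x)}(x)$ is lexicographically larger than every other $\mathbf h_i(x)$.

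For $c=2$, this says that on each cell the decision is given $p$-a.e. by the sign of one nonzero function in $A_L$.

**Proof.** *Sufficiency.* Let $u_1,\dots,u_r\in A_{L-1}$ generate the partition, and index its cells by their sign vectors $\kappa$. Let $h_{\kappa iq}$ be the $q$-th entry of $\mathbf h_i$ for the cell $\kappa$. After clearing denominators, all the entries lie in $E_L$. Put

$$F_i=\sum_\kappa\exp\Bigl(\lambda\sum_j\kappa_ju_j\Bigr)\sum_{q=1}^{c-1}\delta^qh_{\kappa iq}.$$

By Lemma 1, $F_i\in K_L(N)$ with $N$ independent of $\delta$ and $\lambda$.

On the cell $\kappa$, the exponent indexed by $\kappa$ is strictly the largest. For $p$-almost every $x$ in that cell and all sufficiently small $\delta>0$, the corresponding inner sum is strictly the largest at $i=\beta(x)$. Choose first $\delta$ small and then $\lambda$ large. Then $F_{\beta(x)}(x)$ is strictly the largest output with probability arbitrarily close to $1$. This remains true for networks approximating the $F_i$ closely enough in measure.

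*Necessity.* Let $F_1,\dots,F_c\in S_L$ give decisions converging to $\beta$ $p$-a.e. Fix an orientation $s$ of level $L-1$. We construct the entries of the $\mathbf h_i$ in $c-1$ rounds, starting from the single class of indices $\{1,\dots,c\}$.

In each round, treat every class $J$ as follows. Choose $i_0\in J$. If all the $F_i-F_{i_0}$, $i\in J$, are locally zero, let the next entry of $\mathbf h_i$ be the constant $-i$. Otherwise, by Lemmas 6 and 4, take normal forms of the differences that are not locally zero, and let $m$ be a dominant prefactor. Locally,

$$\lim\frac{F_i-F_{i_0}}{|m|}$$

agrees with an element of $A_L$. Let this element be the next entry of $\mathbf h_i$. It is zero for $i_0$ and nonzero for some other index. In either case, split $J$ into classes of indices whose new entries are identical functions.

Every class with more than one element splits properly, so after $c-1$ rounds all classes are singletons. For $i\ne j$, the vectors $\mathbf h_i$ and $\mathbf h_j$ agree until the round that separates $i$ and $j$. In that round their entries differ by a nonzero analytic function. Locally, wherever this function does not vanish, its sign gives the preference of the $n$-th network between $i$ and $j$ for most $n$.

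Hence, a.e. on some $s$-cell, the $n$-th network selects the strict lexicographic maximum for most $n$. For $p$-almost every $x$ it also selects $\beta(x)$ for all large $n$. The two indices therefore agree. Lemma 2 with $j=-1$ supplies the partition. ∎

**Corollary 9.** The a posteriori probability (resp. the Bayesian decision) is attainable with some number of hidden layers if and only if $g$ (resp. $\beta$) agrees $p$-a.e. with a finite formula built from the coordinates and real constants by $+$, $\times$, $\exp$, $\sigma$ and $H$.

**Proof.** The functions and decisions in Theorems 7 and 8 are given by such formulas. Conversely, by Lemma 1, the spaces $K_\ell$ increase and their union is closed under the five operations. For a decision, use the outputs $-(\beta-i)^2$. ∎

### 3.5. Familiar distributions

Two properties of the spaces $A_L$ make the conditions easy to test.

**Lemma 10.** (i) Every $h\in A_L$ extends holomorphically to an open set $\Omega$, $\mathbf R^d\subset\Omega\subset\mathbf C^d$, with the following property. For each entire curve $\zeta:\mathbf C\to\mathbf C^d$ with $\zeta(\mathbf R)\subset\mathbf R^d$, the set $\zeta^{-1}(\Omega)$ has a countable complement, and so is connected.

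(ii) Let $c=2$, and let $p$ have a positive density on an open set $U$ on which $g$ is continuous. Let $\Gamma$ be a real analytic curve $\mathbf R\to U$ such that $g$ takes both signs near each of its points. If the Bayesian decision is attainable with $L$ hidden layers, then a nonzero element of $A_L$ vanishes on $\Gamma$.

**Proof.** (i) We use induction, with $\Omega=\mathbf C^d$ for affine functions. Let $\Omega'$ be the intersection of the domains of the finitely many $u_i,v$ occurring in $h$. Remove from it the points where some $v$ takes a value in $\pi i(2\mathbf Z+1)$, the set of poles of $\sigma$. Each $v\circ\zeta$ is holomorphic on the connected set $\zeta^{-1}(\Omega')$ and real on $\mathbf R$. It therefore takes these nonreal values at only countably many points.

(ii) Theorem 8 involves finitely many nonzero functions in $A_L$: the generators of the partition and one function for each cell. Near a point of $U$ where none vanishes, the Bayesian decision is a.e. constant. Hence their product vanishes on $\Gamma$, and by analyticity so does one factor. ∎

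**Corollary 11.** Let $c\ge3$. Suppose that the functions $g_j=\log P(\omega_j|x)-\log P(\omega_1|x)$, $j=2,\dots,c$, are polynomials, and that two of them have a nonconstant difference. Then $P(\omega_1|x)$ is not attainable with any number of hidden layers. This applies to any three or more distinct normal categories.

**Proof.** Here $g=-\log\sum_{j\ge2}e^{g_j}$. If $\sigma(g)$ were attainable, Theorem 7 would give $h\in A_L$ with $g=h$ on a set of positive measure, hence everywhere.

Restrict to a real line on which some $g_i-g_j$ is nonconstant, and let $E(t)=\sum_{j\ge2}e^{g_j(t)}$. This entire function has finite order. If it had no zero, Hadamard's theorem would give $E=e^q$ with a polynomial $q$. That is impossible, because exponentials of polynomials with nonconstant pairwise differences are linearly independent, and $E$ is a combination of at least two of them with positive coefficients.

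By Lemma 10(i), $E=e^{-h}$ outside a countable subset of $\mathbf C$. Take a circle avoiding this subset and enclosing a zero of $E$. Then $\oint E'/E=-\oint h'=0$, contrary to the argument principle. ∎

**Corollary 12.** Let each category be a finite mixture of nondegenerate normal distributions. The Bayesian decision is attainable with two hidden layers, and with one if all the components have the same covariance. One hidden layer does not suffice in general, even for $d=2$ and three components in all.

**Proof.** The discriminant functions $P(\omega_i)p(x|\omega_i)$ belong to $A_2$. For a common covariance they belong to $A_1$ after division by a common positive factor. Apply Theorem 8.

For the last assertion, let the two discriminant functions be the same constant times

$$e^{-|x|^2/2}e^{x_2}\qquad\text{and}\qquad e^{-|x|^2/2}(1+e^{-x_1^2}).$$

The decision boundary is $x_2=\log(1+e^{-x_1^2})$. Suppose that one hidden layer suffices. By Lemma 10(ii) and clearing denominators, a nonzero $h\in E_1$ vanishes on this curve.

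Let $h_j(x_1)x_2^j$ be the first nonzero term in the Taylor series of $h$ in $x_2$. The function $h_j$ is a finite sum of polynomials times real exponentials. Thus, for some $K$, all large $x_1$ and $0<x_2\le1$,

$$|h_j(x_1)|\ge e^{-Kx_1},\qquad|x_2^{-j}h(x_1,x_2)-h_j(x_1)|\le x_2e^{Kx_1}.$$

On the curve, $0<x_2\le e^{-x_1^2}$. So $h\ne0$ there for large $x_1$, a contradiction. ∎

**Corollary 13.** Let $c=d=2$. In each category let $x_1,x_2$ be independent gamma variables, with scale parameters that do not depend on the category. Let $a_1,a_2\ne0$ be the differences between the categories of the respective shape parameters. If $a_1/a_2$ is rational, the Bayesian decision is attainable with one hidden layer. Otherwise it is not attainable with any number of hidden layers.

**Proof.** We have $g=a_0+a_1\log x_1+a_2\log x_2$. The boundary is $x_2=bx_1^\rho$, with $b>0$ and $\rho=-a_1/a_2$. For rational $\rho$, the decision on the positive quadrant is given by the sign of a polynomial, and Theorem 8 applies.

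Let $\rho$ be irrational, and let $h\in A_L$ vanish on the boundary. Apply Lemma 10(i) to $\zeta(t)=(e^t,be^{\rho t})$. For all but countably many real $t$, the points

$$\zeta(t+2\pi ik)=(e^t,\ be^{\rho t}e^{2\pi ik\rho}),\qquad k\in\mathbf Z,$$

all lie in $\Omega$, and $h$ vanishes at them. Their second coordinates are dense in a circle.

By Lemma 10(i) again, $z\mapsto h(e^t,z)$ is holomorphic outside a closed countable set. Its zeros therefore accumulate inside its connected domain, and it vanishes identically. As this holds for a dense set of $t$, we have $h=0$. Lemma 10(ii) completes the proof. ∎

## 4. Discussions

The polynomial log ratios treated in [5] and [8] are the terms with $w=0$ in the first sum of (2). Theorem 7 shows exactly how far the independence of size from accuracy extends. It also settles the multicategory case mentioned in [8]. With logistic output units, the number of hidden units must tend to infinity with the accuracy, however they are arranged in layers. The decision itself is attainable with one hidden layer, because the pairwise log ratios are polynomials.

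The two aims of Section 2.1 can also differ by exactly one layer. For independent Laplace features with different locations, $g$ is piecewise affine with a nonconstant gradient. The decision is attainable with one hidden layer by Theorem 8. Since $g$ is not of the form (2), Theorem 7 shows that the a posteriori probability needs two, and that two suffice.

An advantage of two hidden layers for normal mixtures was found by Jalali, Nuzman and Saniee [9], whose lower bound leaves open the use of very large coefficients. Corollary 12 concerns the error probability itself and allows arbitrary weights.

A general necessary condition comes from model theory. By [11] and [14], pointwise limits of logistic networks of bounded size are definable in the real exponential field. That class contains $\log x$, $x^{\sqrt2}$ and all the examples of Section 3.5, so definability does not decide attainability.

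The theorems hold unchanged for $\tanh$, which differs from $\sigma$ by affine changes of argument and value. We have not treated other activation functions. Nor do the theorems give the least sufficient size, or assert that a learning algorithm finds the approximating weights.
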